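# The Limits of Multi-Variable Branching: 0-1 Knapsack Problems with Random Weights and Arbitrary Profits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Boland, and Savelsbergh showed that branching on sums of variables can shrink the search tree of a 0-1 knapsack problem from exponential size to seven nodes. We show that almost all weight vectors of sufficient precision admit no exponential gain, whatever the profits and the capacity. Let the $n$ weights be independent and uniform in $\{1,\dots,R\}$, with $\ln R\gg n\ln\ln n/\ln n$. With high probability, for all profits and capacities simultaneously, standard single-variable branching certifies the optimal value with at most $e^{o(n)}$ times as many nodes as the best tree with branching coefficients in $\{-1,0,1\}$. A maximum entropy formula gives both sizes to that accuracy. The conclusion is false when $R\ge2$ and $\ln R\ll n/\ln n$. We also determine the exact exponent of the smallest multi-variable tree for continuous versions of the uncorrelated, weakly correlated, and strongly correlated instances with a uniformly random capacity. In each case it equals the exponent of single-variable branching.

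*Key words:* 0-1 knapsack problem, branch and bound, multi-variable branching, lower bounds, reverse Minkowski theorem

## 1. Introduction

A linear programming (LP) based branch and bound algorithm usually splits a node by fixing one variable. It may instead choose a set $S$ of variables and an integer $k$, and impose $\sum_{i\in S}x_i\le k$ on one branch and $\sum_{i\in S}x_i\ge k+1$ on the other. Yang et al. (2021) study such *multi-variable* branching for the 0-1 knapsack problem

$$z^*=\max\{p\cdot x:\ w\cdot x\le b,\ x\in\{0,1\}^n\}.$$

They solve an explicit family from Chvátal (1980), on which single-variable branching needs exponentially many nodes, with at most seven nodes. They also observe much smaller trees on three standard classes of random instances. We ask how far these gains can be extended, even with a perfect choice of the branching set at every node.

We allow real data $p\ge0$, $w>0$, and $b\ge 0$. A *multi-variable tree* is a binary tree with a polytope at each node. The root has $[0,1]^n$, and the children of a node with polytope $Q$ have

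$$Q\cap\{a\cdot x\le k\}\quad\text{and}\quad Q\cap\{a\cdot x\ge k+1\},\qquad a\in\{-1,0,1\}^n,\ k\in\mathbb Z.$$

The tree *certifies* a bound $z\ge z^*$ if no leaf contains a point $y$ with $w\cdot y\le b$ and $p\cdot y>z$. Let $N_{\rm mv}(z)$ be the least number of nodes in such a tree. An LP based algorithm that branches on sets, without cuts or presolve, creates at least $N_{\rm mv}(z^*)$ nodes.

Let $N_{\rm sv}(z)$ be the number of nodes in the *standard tree*. In this tree a node is pruned if its LP is infeasible or has value at most $z$. Otherwise we branch on the unique fractional variable of a basic optimal solution, with ties broken arbitrarily. Best-bound search without an initial incumbent builds the standard tree for $z^*$, provided that no fractional basic solution has value exactly $z^*$.

Our main contribution is a formula for both quantities. Let $h(t)=-t\ln t-(1-t)\ln(1-t)$ and $H(y)=\sum_ih(y_i)$, and define

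$$\Phi(z)=\sup\{H(y):\ y\in[0,1]^n,\ w\cdot y=b,\ p\cdot y>z\},$$

with $\Phi(z)=0$ if the set is empty. Suppose that the weights are independent. Suppose also that they either have bounded densities on $(0,1]$ or are uniform in $\{1,\dots,R\}$ with $\ln R\gg n\ln\ln n/\ln n$. Theorem 1 shows that, with high probability,

$$\ln N_{\rm mv}(z)=\Phi(z)+o(n)\quad\text{and}\quad\ln N_{\rm sv}(z)=\Phi(z)+o(n)\qquad\text{for all }p,\ b,\text{ and }z\ge z^*.$$

Thus even someone who sees the weights, and then designs the profits and the capacity to favor multi-variable branching, cannot obtain an exponential gain. The requirement on $\ln R$ is best possible up to the factor $\ln\ln n$ (Proposition 2).

Our second contribution concerns the three classes used in the experiments of Yang et al., for which an error of $e^{o(n)}$ is too coarse. For continuous data and a uniformly random capacity, Theorems 2 and 3 give the following sizes with high probability. Here $\rho$ is the capacity left unused when the root LP solution is rounded down.

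| Class | $N_{\rm sv}(z^*)$ | $N_{\rm mv}(z^*)$ |
|---|---|---|
| Uncorrelated, weakly correlated | $n^{1+o(1)}$ | $n^{1+o(1)}$ |
| Strongly correlated | $e^{(\pi+o(1))\sqrt{2\rho n/3}}$ | $e^{(\pi+o(1))\sqrt{2\rho n/3}}$ |

In the strongly correlated class, three nodes already certify a bound within $e^{-\sqrt n/\ln n}$ of the optimum. All of the difficulty for multi-variable branching lies in closing that last gap.

Section 2 discusses earlier work. Section 3 proves the entropy formula, and Section 4 shows that it fails for short weights. Section 5 treats the three classes, and Section 6 concludes.

## 2. Relevant Literature

### 2.1. Single-variable branching

Exponential lower bounds for knapsack problems go back to Jeroslow (1974) and Chvátal (1980). Chvátal's theorem for random weights is the closest predecessor of Theorem 1. It concerns the profit vector $p=w$, a capacity of half the total weight, and algorithms that fix one variable at a time. Jukna and Schnitger (2011) allow stronger pruning rules, and Tural (2020) treats almost all right-hand sides of subset sum problems.

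For uncorrelated instances, Lueker (1982) bounds the expected integrality gap by $O(\ln^2n/n)$. Goldberg and Marchetti-Spaccamela (1984) and Dyer and Frieze (1989) turn such bounds into enumeration algorithms. Dey et al. (2023a) prove that the best-bound tree has polynomial size with good probability, and Borst et al. (2023) sharpen and extend their analysis. Section 5 takes two ideas from this work: counting nodes through solutions of small reduced cost, and filling the knapsack with cheap items by a second moment argument. The upper bounds there serve to show that our multi-variable lower bounds are tight.

### 2.2. Multi-variable branching

Krishnamoorthy and Pataki (2009) identify knapsack problems that are hard for variable branching and easy for branching on one hyperplane. Cardinality constraints have long been used for strongly correlated instances (Martello and Toth 1997, Martello et al. 1999). The three-node tree in Theorem 3 is an instance of that idea.

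Lower bounds for general disjunctions are known for specially structured systems with many constraints (Dadush and Tiwari 2020, Dey et al. 2023b, Gläser and Pfetsch 2024). Fleming et al. (2021) obtain lower bounds for disjunctions with small coefficients through a simulation by cutting planes. Basu et al. (2022) bound the effect of sparse disjunctions on a Jeroslow-type instance. These results exhibit hard families. We know of no earlier result that compares the two kinds of branching for every objective and every right-hand side.

Our main tool, Proposition 1, resembles the isolation lemma of Mulmuley et al. (1987). That lemma treats one feasible set, fixed before the weights are drawn. We need a statement for all polytopes that can occur in a tree, because the tree depends on the weights. Gurjar et al. (2021) connect isolation with counting short lattice vectors for polytopes with totally unimodular faces. We combine the canonical filtration of a lattice (Stuhler 1976, Grayson 1984) with the reverse Minkowski theorem of Regev and Stephens-Davidowitz (2024). For the use of maximum entropy to estimate numbers of binary points, see Barvinok and Hartigan (2010).

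## 3. Random Weights and Multi-Variable Branching

We write $[n]=\{1,\dots,n\}$, $w(I)=\sum_{i\in I}w_i$, and $\eta=\eta(n)=\ln\ln n/\ln n$. "With high probability" means with probability tending to one.

A random vector $w\in(0,1]^n$ is *$(\varphi,\sigma)$-spread* if its coordinates are independent and each falls in any given interval of length $\ell\ge\sigma$ with probability at most $\varphi\ell$. Independent weights with densities at most $\varphi$ are $(\varphi,\sigma)$-spread for every $\sigma$. Independent uniform weights in $[R]$, divided by $R$, are $(2,1/R)$-spread.

The proof has two parts. We first show that a polytope that can occur in a tree has few binary points of nearly maximum weight. We then construct many binary points that nearly fill the knapsack, each of which has nearly maximum weight within a face of its leaf.

### 3.1. Counting dense sublattices

The determinant of a lattice $\Lambda$ and its dual $\Lambda^*$ are taken within its linear span, and $\det\{0\}=1$. A sublattice is *primitive* if it is the intersection of $\Lambda$ with a subspace. We use three classical facts and the reverse Minkowski theorem.

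* **(L1)** Sublattices of $\mathbb Z^n$ satisfy $\det(\Lambda\cap\Lambda')\det(\Lambda+\Lambda')\le\det\Lambda\,\det\Lambda'$.
* **(L2)** The map $M\mapsto\Lambda\cap M^\perp$ is a bijection from the primitive sublattices of $\Lambda^*$ to those of $\Lambda$. The two ranks add up to $\operatorname{rank}\Lambda$, and $\det M=\det(\Lambda\cap M^\perp)/\det\Lambda$.
* **(L3)** (Minkowski's second theorem.) A lattice $M$ of rank $k$ has $k$ linearly independent vectors whose norms have product at most $k^{k/2}\det M$.
* **(L4)** (Regev and Stephens-Davidowitz 2024.) There is an absolute constant $c_0$ with the following property. If $\Lambda$ has rank at most $n$, where $n\ge 2$, and all its sublattices have determinant at least one, then $\sum_{v\in\Lambda}\exp(-c_0\|v\|^2\ln^2n)\le3/2$. Consequently, for $r\ge1$, it has at most $\exp(O(r^2\ln^2n))$ vectors of norm at most $r$.

Let $n$ be large and put $T=\ln^2n$. For a lattice $\Lambda\subseteq\mathbb Z^n$, define

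$$\operatorname{val}(\Lambda)=T^{\operatorname{rank}\Lambda}/\det\Lambda.$$

Squared determinants are positive integers, so val attains a maximum over the sublattices of $\Lambda$. Every maximizer is primitive in $\Lambda$. By (L1), any two lattices $M,M'\subseteq\mathbb Z^n$ satisfy

$$\operatorname{val}(M+M')\operatorname{val}(M\cap M')\ge\operatorname{val}(M)\operatorname{val}(M').\tag{3.1}$$

Hence the sum of two maximizers is a maximizer, and one maximizer contains all the others. We call it the *dense part* $D(\Lambda)$. Note that $D(D(\Lambda))=D(\Lambda)$ and $D(\mathbb Z^n)=\mathbb Z^n$. For a matrix $A$ with $n$ columns, write $D_A=D(\mathbb Z^n\cap\ker A)$.

**Lemma 1.** *(a) If $\Lambda\subseteq\Lambda'$, then $D(\Lambda)\subseteq D(\Lambda')$.*

*(b) If $Ax$ is constant on $X\subseteq\{0,1\}^n$, then $|X|\le2^{\operatorname{rank}D_A}\exp(O(n/\ln^2n))$.*

*Proof.* (a) Put $M=D(\Lambda)$ and $M'=D(\Lambda')$. Since $\operatorname{val}(M\cap M')\le\operatorname{val}(M)$, (3.1) gives $\operatorname{val}(M+M')\ge\operatorname{val}(M')$. Thus $M+M'$ is a maximizer in $\Lambda'$ and is contained in $M'$.

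(b) Project $\mathbb Z^n\cap\ker A$ orthogonally onto $D_A^\perp$, and call the resulting lattice $\bar\Lambda$. A rank $k$ sublattice $M$ of $\bar\Lambda$ has a preimage of value $\operatorname{val}(D_A)T^k/\det M$. Therefore $\det M\ge T^k$, and (L4) applies to $T^{-1}\bar\Lambda$.

Fix $x^0\in X$. The vectors $x-x^0$, $x\in X$, have norm at most $\sqrt n$. They therefore have at most $\exp(O(nT^{-2}\ln^2n))=\exp(O(n/\ln^2 n))$ distinct projections. Points with the same projection lie in an affine subspace of dimension $\operatorname{rank}D_A$, which contains at most $2^{\operatorname{rank}D_A}$ binary points. □

Describing a kernel by listing the rows of a matrix takes on the order of $n^2$ bits. The next lemma shows that $o(n^2)$ bits suffice for its dense part.

**Lemma 2.** *For large $n$, as $A$ ranges over all matrices with $n$ columns and entries in $\{-1,0,1\}$, the lattice $D_A$ takes at most $\exp(25\eta n^2)$ values.*

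*Proof.* Set $\Lambda_0=\mathbb Z^n$. As long as some row $a$ of $A$ is not orthogonal to $\Lambda_j$, choose such a row and set

$$\Lambda_{j+1}=D(\Lambda_j\cap a^\perp).$$

By Lemma 1(a) and induction, every $\Lambda_j$ contains $D_A$. The last lattice lies in $\ker A$ and is its own dense part. By Lemma 1(a) again, it equals $D_A$.

Put

$$k_j=\operatorname{rank}\Lambda_j-\operatorname{rank}\Lambda_{j+1}\ge1,\qquad q_j=\operatorname{val}(\Lambda_j)/\operatorname{val}(\Lambda_{j+1})\ge1.$$

Then $\sum_jk_j\le n$. Also $\prod_jq_j\le T^n$, because $\operatorname{val}(D_A)\ge\operatorname{val}(\{0\})=1$.

Call step $j$ *large* if $k_j>1/(4\eta)$ or $q_j>n^{1/8}$, and *small* otherwise. There are at most $4\eta n+8n\ln T/\ln n=20\eta n$ large steps. Given $\Lambda_j$, a large step is determined by its row, for which there are at most $3^n$ choices.

Now consider a small step. By (L2), every primitive sublattice $M$ of $\Lambda_j^*$ satisfies

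$$\det(TM)=\operatorname{val}(\Lambda_j)/\operatorname{val}(\Lambda_j\cap M^\perp)\ge1.$$

Hence (L4) applies to $T\Lambda_j^*$, and all nonzero vectors of this lattice have norm at least one.

The lattice $\Lambda_{j+1}$ is primitive in $\Lambda_j$. It therefore equals $\Lambda_j\cap M^\perp$ for a sublattice $M\subseteq\Lambda_j^*$ of rank $k_j$ with $\det(TM)=q_j$. Since $k_j\le1/(4\eta)\le\ln n$, we have $k_j^{k_j/2}\le n^{1/8}$. By (L3), $TM$ has $k_j$ independent vectors whose norms have product at most $n^{1/4}$. Each of them then has norm at most $n^{1/4}$. Together with $\Lambda_j$, these vectors determine $\Lambda_{j+1}$. By (L4), there are $\exp(O(\sqrt n\ln^2n))$ choices for each vector.

Finally, there are at most $3^n$ ways to list the numbers $k_j$ and mark each step as large or small. The number of possible lattices $D_A$ is thus at most

$$3^n\cdot3^{20\eta n^2}\cdot\exp(O(n^{3/2}\ln^2n))\le\exp(25\eta n^2).\qquad\square$$

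### 3.2. Binary points near a hyperplane

Call a polytope *admissible* if it has the form $\{y\in[0,1]^n:Ay\le d\}$, with $A$ having entries in $\{-1,0,1\}$ and $d$ integral. The number of rows is unrestricted.

**Proposition 1.** *Fix $\varphi\ge1$ and $\varepsilon\in(0,1)$. Let $n$ be large, let $0<\delta\le\exp(-60\eta n/\varepsilon)$, and let $w$ be $(\varphi,\delta)$-spread. With probability at least $1-e^{-2n}$, every nonempty admissible polytope $Q$ contains at most $e^{\varepsilon n}$ binary points $x$ with*

$$w\cdot x\ge\max_{y\in Q}w\cdot y-n\delta.\tag{3.2}$$

*Proof.* Call a subspace $U$ *flat* if $|w\cdot u|\le n^2\delta\|u\|_1$ for all $u\in U$.

Fix $U$ of dimension $k$. By choosing a $k\times k$ minor of largest absolute value in a basis matrix and applying Cramer's rule, we obtain a basis that forms an identity matrix on some $k$ coordinates and has all entries in $[-1,1]$. Condition on the weights outside these coordinates. Flatness then confines each of the remaining $k$ weights to an interval of length $2n^3\delta$. So $U$ is flat with probability at most $(2\varphi n^3\delta)^k\le\delta^{k/2}$.

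For $k\ge\varepsilon n$, this is at most $\exp(-30\eta n^2)$. By Lemma 2, except with probability $\exp(-5\eta n^2)\le e^{-2n}$, no lattice $D_A$ of rank at least $\varepsilon n$ has a flat span. Assume this from now on.

Write $Q=\{y:a_j\cdot y\le d_j\text{ for all }j\}$, including the variable bounds among the rows. LP duality gives multipliers $\mu_j\ge0$, at most $n$ of them nonzero, with $w=\sum_j\mu_ja_j$ and $\max_Qw\cdot y=\sum_j\mu_jd_j$. A binary point of $Q$ that satisfies (3.2) has

$$\sum_j\mu_j(d_j-a_j\cdot x)\le n\delta.$$

The slacks are nonnegative integers, so every row with $\mu_j>n\delta$ is tight at $x$. Let $A$ consist of those rows. For $u\in\ker A$, only the other rows contribute to $w\cdot u$, and hence $|w\cdot u|\le n\cdot n\delta\|u\|_1$.

The span of $D_A$ is therefore flat, so $\operatorname{rank}D_A<\varepsilon n$. Lemma 1(b) bounds the number of points by $2^{\varepsilon n}e^{o(n)}\le e^{\varepsilon n}$. □

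Subset sums of random numbers are known to be exponentially dense (Lueker 1998). We need density for all large sets of items simultaneously, because the profits will determine which items are available.

**Lemma 3.** *Fix $\varphi\ge1$ and $\alpha\in(0,1/2)$. There are constants $\beta,\gamma>0$ with the following property. Let $n$ be large, let $e^{-\gamma n}\le\delta\le1/n$, and let $w$ be $(\varphi,\delta^2)$-spread. With probability at least $1-e^{-2n}$, every $I\subseteq[n]$ with $|I|\ge\alpha n$ satisfies $w(I)\ge\alpha\beta n$ and, for every $t\in[\alpha w(I),(1-\alpha)w(I)]$, has a subset with weight in $[t-\delta,t]$.*

*Proof.* Let $\langle x\rangle$ denote the distance from $x$ to the nearest integer. Choose $\beta\in(0,1/4)$ with $2(20\varphi\beta)^{\alpha/2}\le e^{-4}$, and put $\gamma=\alpha^2\beta^2/2$.

Fix $\theta\in[1/2,2/\delta]$. The event $\langle\theta w_i\rangle\le2\beta$ places $w_i$ in one of at most $\theta+2$ intervals of length $4\beta/\theta\ge\delta^2$. It therefore has probability at most $20\varphi\beta$. The probability that it occurs for at least $\alpha n/2$ indices is at most $2^n(20\varphi\beta)^{\alpha n/2}\le e^{-4n}$.

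Take a union bound over a grid of values of $\theta$ with spacing $\beta$, which has at most $e^{2n}$ points. With probability at least $1-e^{-2n}$,

$$|\{i:\langle\theta w_i\rangle\le\beta\}|<\alpha n/2\qquad\text{for all }\theta\in[1/2,2/\delta].\tag{3.3}$$

Fix such a $w$, and fix $I$ and $t$. Taking $\theta=1/2$ shows that at least $\alpha n/2$ weights in $I$ exceed $2\beta$. This proves the first assertion.

Put $q=(t-\delta/2)/w(I)$. For large $n$, we have $q(1-q)\ge\alpha/4$. Let $\xi_i$, $i\in I$, be independent Bernoulli variables with mean $q$, and set $S=\sum_{i\in I}w_i(\xi_i-q)$. It suffices to show that $|S|<\delta/2$ with positive probability.

The variance $s^2$ of $S$ is $\Theta(n)$. Let $\psi(\theta)=\mathbb E e^{2\pi\mathrm i\theta S}$. Since $|1-q+qe^{2\pi\mathrm ix}|^2=1-4q(1-q)\sin^2\pi x$ and $|\sin\pi x|\ge2\langle x\rangle$,

$$|\psi(\theta)|\le\exp\Big(-8q(1-q)\sum_{i\in I}\langle\theta w_i\rangle^2\Big).$$

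Thus $|\psi(\theta)|\le e^{-8s^2\theta^2}$ for $|\theta|\le1/2$. By (3.3), $|\psi(\theta)|\le e^{-2\gamma n}$ for $1/2\le|\theta|\le2/\delta$.

We use Selberg's minorant $f(x)=\sin^2(\pi x)/(\pi^2x^2(1-x^2))$, which is nonpositive for $|x|\ge1$. Its Fourier transform is $\hat f(u)=1-|u|+\sin(2\pi|u|)/(2\pi)$ on $[-1,1]$ and zero elsewhere. Fourier inversion gives

$$\frac{2s}{\delta}\,\mathbb Ef(2S/\delta)=s\int_{-2/\delta}^{2/\delta}\hat f(\delta\theta/2)\psi(\theta)\,d\theta.$$

The range $|\theta|\ge1/2$ contributes $O(s\delta^{-1}e^{-2\gamma n})=o(1)$. In the remaining range, substitute $\theta=u/s$. By the central limit theorem and dominated convergence, its contribution tends to $\int e^{-2\pi^2u^2}du>0$. This holds along every sequence of permitted choices of $w,I,t,\delta$, and hence uniformly. So $\mathbb Ef(2S/\delta)>0$ for large $n$, as required. □

### 3.3. The size of the smallest tree

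We will repeatedly use one observation about the standard tree. The LP solution $y$ at an internal node satisfies $w\cdot y=b$ and $p\cdot y>z$, and has exactly one fractional coordinate. It is determined by the index of that coordinate and the values of the others. Distinct internal nodes have distinct solutions, since branching removes the current solution and creates disjoint children.

**Theorem 1.** *For every $\varphi\ge1$ and $\varepsilon>0$, there are $B$ and $n_0$ with the following property. If $n\ge n_0$ and $w$ is $(\varphi,e^{-B\eta n})$-spread, then with probability at least $1-e^{-n}$,*

$$e^{\Phi(z)-\varepsilon n}\le N_{\rm mv}(z)\le N_{\rm sv}(z)\le2ne^{\Phi(z)}+1$$

*holds simultaneously for all $p\ge0$, $b\ge0$, and $z\ge z^*$.*

*Proof.* The middle inequality is immediate. For the last one, let $Y_j$ be the set of LP solutions at internal nodes whose fractional coordinate is $j$. If $Y_j$ is nonempty, its average $\bar y$ satisfies $w\cdot\bar y=b$ and $p\cdot\bar y>z$. Subadditivity of entropy, applied to a uniform element of $Y_j$, gives

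$$\ln|Y_j|\le\sum_{i\ne j}h(\bar y_i)\le\Phi(z).$$

Hence there are at most $ne^{\Phi(z)}$ internal nodes.

For the first inequality, choose $\zeta\in(0,1/6)$ with $h(3\zeta)+h(2\zeta)+2\zeta<\varepsilon$. Put $B=120/\zeta$ and $\delta=\exp(-60\eta n/\zeta)$. Since $\eta\to0$, for large $n$ we can apply both Proposition 1, with $\zeta$ in place of $\varepsilon$, and Lemma 3, with $\alpha=\zeta^2/5$. Both conclusions hold with probability at least $1-e^{-n}$. They involve only $w$, which we now fix.

Take any $p,b,z$ and any $y\in[0,1]^n$ with $w\cdot y=b$ and $p\cdot y>z$. We must show that $N_{\rm mv}(z)\ge e^{H(y)-\varepsilon n}$. Let $J=\{i:3\zeta\le y_i\le1-3\zeta\}$. If $|J|<\zeta n$, then $H(y)\le\varepsilon n$ and there is nothing to prove. So assume $|J|\ge\zeta n$.

**Step 1: Rounding outside $J$.** Keep the coordinates in $J$ fixed, and maximize profit over the other coordinates subject to total weight $b$. A basic optimal solution has at most one fractional coordinate $j\notin J$. If there is one, move in one of the directions

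$$\pm\Big(e_j-\frac{w_j}{w(J)}\mathbf 1_J\Big)$$

until it becomes integral, choosing the sign so that profit does not decrease. Each coordinate in $J$ changes by at most $1/w(J)\le\zeta$.

We obtain a point $y'$ that is binary outside $J$ and has $w\cdot y'=b$ and $p\cdot y'>z$. Let $P$ be the face of the cube on which the coordinates outside $J$ agree with $y'$.

**Step 2: Creating a profit margin.** Choose $\lambda\in\mathbb R$ to minimize $\sum_{i\in J}|p_i-\lambda w_i|$. Put $c_i=p_i-\lambda w_i$ for $i\in J$ and $c_i=0$ otherwise. If $u\in P$ and $w\cdot u=b$, then $p\cdot(u-y')=c\cdot(u-y')$. Consequently,

$$u\in P,\quad w\cdot u=b,\quad c\cdot u\ge c\cdot y'\quad\Longrightarrow\quad p\cdot u>z.\tag{3.4}$$

The optimality condition for $\lambda$ gives a vector $d\in[-1,1]^n$, supported on $J$, with $w\cdot d=0$ and $c\cdot d=\|c\|_1$. The point $y''=y'+\zeta d$ satisfies

$$w\cdot y''=b,\qquad c\cdot y''=c\cdot y'+\zeta\|c\|_1,\qquad\zeta\le y_i''\le1-\zeta\quad(i\in J).$$

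**Step 3: Constructing binary points.** Let $I$ consist of the $\lfloor\zeta|J|/4\rfloor$ indices in $J$ with smallest $|c_i|$. Then $|I|\ge\alpha n$ and $\sum_{i\in I}|c_i|\le\zeta\|c\|_1/4$. Put $J'=J\setminus I$ and $H'=\sum_{i\in J'}h(y_i'')$. Since $|y_i''-y_i|\le2\zeta$ on $J$,

$$H'\ge H(y)-\big(h(3\zeta)+h(2\zeta)+\zeta/4\big)n.\tag{3.5}$$

Draw independent binary variables $x_i$, $i\in J'$, with means $y_i''$. The sum $\sum_{J'}c_i(x_i-y_i'')$ has mean zero and never exceeds $\|c\|_1$. It is therefore at least $-\zeta\|c\|_1/4$ with probability at least $\zeta/5$.

By Chebyshev's inequality, with probability $1-o(1)$, we also have $|\sum_{J'}w_i(x_i-y_i'')|\le n^{2/3}$, and the outcome drawn has probability at most $\exp(-H'+n^{2/3})$. Thus at least $(\zeta/6)\exp(H'-n^{2/3})$ outcomes have all three properties.

For each of them, the weight that $I$ must supply to reach $b$ is within $n^{2/3}$ of $\sum_Iw_iy_i''$. It therefore lies in $[\alpha w(I),(1-\alpha)w(I)]$. Lemma 3 completes the outcome to a binary point $x\in P$ with

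$$b-\delta\le w\cdot x\le b,\qquad c\cdot x\ge c\cdot y'+\zeta\|c\|_1/2.\tag{3.6}$$

Let $X$ be the set of these points.

**Step 4: Counting leaves.** Consider a tree that certifies $z$, and a leaf $Q$ that contains some $x\in X$. We claim that $w\cdot u\le b+2\delta/\zeta$ for all $u\in Q\cap P$.

Otherwise, the segment from $x$ to some $u\in Q\cap P$ reaches weight $b$ within the first $\zeta/2$ of its length. Over that part of the segment, the inner product with $c$ changes by at most $\zeta\|c\|_1/2$. By (3.6) and (3.4), the point of weight $b$ has profit greater than $z$. This is impossible in a leaf.

Thus every point of $X\cap Q$ is within $\delta+2\delta/\zeta\le n\delta$ of the maximum weight over the admissible polytope $Q\cap P$. By Proposition 1, $|X\cap Q|\le e^{\zeta n}$. Every binary point belongs to a leaf, so there are at least $|X|e^{-\zeta n}$ leaves. By (3.5) and the choice of $\zeta$, this is at least $e^{H(y)-\varepsilon n}$ for large $n$. □

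**Corollary 1.** *Let the weights be independent and uniform in $[R]$, where $\ln R/(\eta n)\to\infty$. With high probability, $N_{\rm sv}(z)\le e^{o(n)}N_{\rm mv}(z)$ uniformly over all $p\ge0$, $b\ge0$, and $z\ge z^*$.*

*Proof.* Apply Theorem 1 to $w/R$, and let $\varepsilon$ tend to zero sufficiently slowly. □

## 4. An Example with Short Weights

Corollary 1 needs weights with almost linearly many digits. The next example shows that this is necessary. It branches only on sets whose sum is fractional in the current LP solution, as in Yang et al. (2021).

**Proposition 2.** *Let the weights be independent and uniform in $[R]$, where $R\ge2$. With high probability, there are nonnegative integer profits and an integer capacity for which*

$$N_{\rm sv}(z^*)\ge2^{n/30}\qquad\text{and}\qquad N_{\rm mv}(z^*)\le2(n+1)^{\log_2R}.$$

*In particular, the gain is exponential in $n$ when $\ln R=o(n/\ln n)$.*

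*Proof.* Let $J$ be the set of items whose weight is even and exceeds $R/2$. At least one fifth of the elements of $[R]$ qualify, so $|J|\ge n/6$ with high probability. Put $p_i=w_i$ on $J$ and $p_i=0$ elsewhere.

Choose a subset of $J$ with weight between $w(J)/2$ and $w(J)/2+R$, and let $b$ be its weight plus one. All attainable profits are even, so $z^*=b-1$.

Consider a node at which at most $|J|/5$ variables are fixed, all of them in $J$. Their total weight is at most $R|J|/5$, whereas $w(J)/2>R|J|/4$. For large $n$, the knapsack can therefore be filled fractionally with items of $J$. The LP value is $b$, every optimal solution vanishes outside $J$, and the standard tree branches on another variable of $J$. This gives the first bound.

For $1\le t\le\log_2R$, let $S_t$ be the set of items in $J$ whose weight contains the term $2^t$ in its binary expansion. Then

$$p\cdot y=\sum_t2^t\sum_{i\in S_t}y_i.$$

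At a node that cannot be pruned, the LP value lies in $(b-1,b]$ and is not an even integer. Some $S_t$ therefore has a fractional sum, and we branch on it. Each branching splits a box of possible integer values of these sums into two nonempty boxes. Hence there are at most $(n+1)^{\log_2R}$ leaves. □

## 5. The Benchmark Classes

The experiments of Yang et al. use three classes from Pisinger (2005). We consider the following continuous counterparts, with independent items.

* **Uncorrelated and weakly correlated instances.** The pair $(w_i,p_i)$ is uniform in a fixed compact convex set $\mathcal D\subseteq[0,1]\times[0,\infty)$ with nonempty interior. The two classes correspond to the unit square and to $\{0\le w\le1,\ p\ge0,\ |p-w|\le1/10\}$.
* **Strongly correlated instances.** The weight $w_i$ is uniform in $(0,1)$, and $p_i=w_i+1/10$.

In both models, $b$ is uniform in $(0,w([n]))$. Almost surely no fractional basic solution has value $z^*$, so $N_{\rm sv}(z^*)$ is also the size of the best-bound tree.

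### 5.1. Items near the break item

The *break item* is the fractional item in the root LP solution. Let $x^0$ be that solution rounded down, and let $\rho=b-w\cdot x^0$.

Given the items, item $i$ is the break item with probability $w_i/w([n])$. With high probability, this is $O(1/n)$ for every $i$. Given also the break item $i$, the residual $\rho$ is uniform in $(0,w_i)$.

By symmetry, it therefore suffices to prove our high probability statements in the following model. The items are independent, item $n$ is declared the break item, $\rho$ is uniform in $(0,w_n)$, and $b$ is defined accordingly. Indeed, a failure probability in the original model is at most $o(1)$ plus a constant times the failure probability in this one. By dominated convergence, we may also fix item $n$ and let constants depend on it.

Let $c_1,\dots,c_{n-1}$ be independent, with a common bounded density that is continuous at zero and has value $\nu>0$ there. For $L\to\infty$ with $L=o(n)$, put

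$$\tau=\frac{3L}{\pi^2\nu n},\qquad s_i=\frac{|c_i|}{\tau}.$$

Call $i$ *positive* or *negative* according to the sign of $c_i$. For every bounded integrable function $g$, with high probability,

$$\sum_{i\text{ positive}}g(s_i)=\Big(\frac3{\pi^2}\int_0^\infty g+o(1)\Big)L,\tag{5.1}$$

and the same holds for the negative indices. This follows from Chebyshev's inequality, since the mean has the stated form and the variance is $O(L)$.

With $u(s)=1/(1+e^s)$, we have the standard integrals

$$\int_0^\infty\ln(1+e^{-s})\,ds=\int_0^\infty su(s)\,ds=\frac{\pi^2}{12},\qquad\int_0^\infty h(u(s))\,ds=\frac{\pi^2}6.$$

**Lemma 4.** *Fix $\gamma,\theta,\varepsilon>0$ and a sufficiently large constant $C$. The following hold with high probability.*

*(a) At most $e^{(\gamma+1/2+\varepsilon)L}$ sets $F\subseteq[n-1]$ have $s(F)\le\gamma L$.*

*(b) There is a family $\mathcal A$, determined by $c$, of at least $e^{(\theta-\varepsilon)L}$ subsets of $\{i:s_i\le C\}$. Its members $F$ all have the same size, contain equally many positive and negative indices, and satisfy $|s(F)-\theta^2L/2|\le\varepsilon L$.*

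*Proof.* The number of sets in (a) is at most $e^{\gamma L}\prod_i(1+e^{-s_i})$. By (5.1), the product is $e^{(1/2+o(1))L}$.

For (b), include each $i$ with $s_i\le C$ independently with probability $u(s_i/\theta)$. For large $C$, (5.1) shows that the entropy of this random set is at least $(\theta-\varepsilon/2)L$, and that the mean of $s(F)$ is within $\varepsilon L/2$ of $\theta^2L/2$. The expected numbers of positive and negative indices differ by $o(L)$.

By Chebyshev's inequality, with probability $1-o(1)$, these two numbers, the sum $s(F)$, and the logarithm of the probability of $F$ are all within $L^{2/3}$ of their means. This yields at least $e^{(\theta-\varepsilon/2-o(1))L}$ sets.

Delete $o(L)$ elements from each set so that all have the same prescribed number of indices of each sign. This changes $s(F)$ by $o(L)$. The ground set has $O(L)$ elements, so at most $e^{o(L)}$ sets have the same image. □

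### 5.2. Uncorrelated and weakly correlated instances

For these instances, the entropy is concentrated on $O(\ln n)$ items. Applied to those items alone, Theorem 1 loses only a factor $n^{o(1)}$.

**Theorem 2.** *For items uniform in $\mathcal D$ and a uniformly random capacity, with high probability,*

$$n^{1-o(1)}\le N_{\rm mv}(z^*)\le N_{\rm sv}(z^*)\le n^{1+o(1)}.$$

*Proof.* Fix item $n$ in the interior of $\mathcal D$. Put $\lambda=p_n/w_n$, $c_i=p_i-\lambda w_i$, and $L=\ln n$. The line $p=\lambda w$ meets the interior of $\mathcal D$, so the $c_i$, $i<n$, satisfy the assumptions of Section 5.1. Given $c$, the weights $w_i$, $i<n$, are independent and uniform on intervals. These intervals converge to one fixed nondegenerate interval as $c_i\to0$.

Put $s_n=0$. Let $\omega_i=-w_i$ for positive $i$ and $\omega_i=w_i$ otherwise. Represent $y\in[0,1]^n$ by $v_i=|y_i-x_i^0|$. If $z^{LP}$ is the root LP value, then

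$$b-w\cdot y=\rho-\omega\cdot v,\qquad z^{LP}-p\cdot y=\tau\,s\cdot v+\lambda(\rho-\omega\cdot v).\tag{5.2}$$

Let $\Gamma=(z^{LP}-z^*)/(\tau L)$, and fix $\varepsilon\in(0,1/8)$. The conclusion of each step below holds with high probability.

**Step 1: $\Gamma>1/2-\varepsilon$.** Otherwise, by (5.2), some $F\subseteq[n]$ has $s(F)\le(1/2-\varepsilon)L$ and $0\le\rho-\omega(F)\le\tau L/\lambda$. By Lemma 4(a), at most $2n^{1-\varepsilon/2}$ sets satisfy the first condition. For each of them, the second has probability $O(L^2/n)$ over $\rho$. A union bound proves the claim.

**Step 2: $N_{\rm mv}(z^*)\ge n^{1-5\varepsilon}$.** Let $J=\{i<n:s_i\le C\}$ for a large constant $C$. Put $v_i=(1-3\varepsilon)u(s_i)$ on $J$ and $v_i=0$ elsewhere.

By (5.1) and Chebyshev's inequality, the positive and negative parts of $\omega\cdot v$ are both $\Theta(L)$ and differ by $o(L)$. Multiply the $v_i$ in one part by $1+o(1)$ to obtain $\omega\cdot v=\rho$. By (5.1) and the concavity of $h$, for large $C$,

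$$s\cdot v<(1/2-\varepsilon)L,\qquad H(v)\ge(1-4\varepsilon)L.$$

The corresponding point $y$ has $H(y)=H(v)$ and $w\cdot y=b$. By Step 1, it has $p\cdot y>z^*$.

Fix the variables outside $J$ at their values in $x^0$. A tree that certifies $z^*$ restricts to a certifying tree for the knapsack problem on $J$, with the capacity and the bound shifted accordingly. Given $c$, this problem has independent weights with bounded densities, and its dimension is $\Theta(L)$ and at most $CL$.

Its profits, capacity, and bound depend on the weights, which Theorem 1 permits. That theorem, with $\varepsilon/C$ in place of $\varepsilon$, gives $N_{\rm mv}(z^*)\ge e^{(1-5\varepsilon)L}$.

**Step 3: $\Gamma\le1/2+4\varepsilon$.** Apply Lemma 4(b) with $\theta=1+\varepsilon$ and error $\varepsilon/2$. It gives a constant $C$ and a family $\mathcal A$ of at least $n^{1+\varepsilon/2}$ sets, each with $s(F)\le(1/2+2\varepsilon)L$.

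Let $I=\{i:C<s_i\le C+\zeta\}$, with the constant $\zeta>0$ so small that $s(I)\le\varepsilon L$. We have $|I|=\Theta(L)$. The subset sums of $\omega$ on $I$ are those of $w$, shifted down by the total weight of the positive items in $I$. That weight is $(1/2+o(1))w(I)$.

Apply Lemma 3 to the weights in $I$, with $\alpha=1/4$ and $\delta=|I|^{-2}$. For some constant $\kappa>0$, every interval of length $1/(2L)$ in $[-2\kappa L,2\kappa L]$ then contains a number $\rho-\omega(G)$ with $G\subseteq I$.

Condition on $c$, $\rho$, and the weights in $I$. Divide the real line into cells of length $1/L$, and select an interval of length $1/n$ in each cell. In cells that meet $[-\kappa L,\kappa L]$, select it with a right endpoint of the form $\rho-\omega(G)$. Let $Z$ be the union of the selected intervals. Uniformly over real $t$ and indices $i<n$ with $s_i\le C$,

$$\Pr[t+\omega_i\in Z]=(1+o(1))L/n.$$

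Two distinct members of $\mathcal A$ each have an element that the other lacks. Conditioning on all other weights shows that the events $\omega(F)\in Z$ have probabilities $(1+o(1))L/n$ and pairwise joint probabilities $(1+o(1))(L/n)^2$. Since $|\mathcal A|L/n\to\infty$, Chebyshev's inequality shows that at least $|\mathcal A|L/(2n)$ of these events occur.

Each $F\in\mathcal A$ is balanced in sign, so $\omega(F)$ has mean $o(L)$ and variance $O(L)$. Conditioning on all but one of its weights gives

$$\Pr[\omega(F)\in Z,\ |\omega(F)|>\kappa L]=o(L/n).$$

By Markov's inequality, only $o(|\mathcal A|L/n)$ sets have both of these properties. Hence some $F$ has $\omega(F)\in Z\cap[-\kappa L,\kappa L]$. For the corresponding $G$, we have $0\le\rho-\omega(F\cup G)\le1/n$. Now (5.2) gives $\Gamma\le1/2+3\varepsilon+o(1)$.

**Step 4: $N_{\rm sv}(z^*)\le n^{1+6\varepsilon}$.** An internal node is determined by the fractional index $j$ of its LP solution and the set $F=\{i:v_i=1\}$. By (5.2) and Step 3,

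$$s(F)\le(1/2+4\varepsilon)L,\qquad s_j|\rho-\omega(F)|=s_jv_jw_j\le L.$$

By Lemma 4(a), at most $2n^{1+5\varepsilon}$ sets satisfy the first condition. Given the items, $F$, and $j$, the second condition has probability at most $\min\{1,2\tau L/(w_n|c_j|)\}$ over $\rho$.

The $c_j$, $j<n$, are bounded and have bounded density. The sum of these minima over $j$ therefore has expectation $O(1+n\tau L\ln n)=O(L^3)$. Markov's inequality proves the claim.

Since $\varepsilon$ was arbitrary, Steps 2 and 4 prove the theorem. □

### 5.3. Strongly correlated instances

Here $x^0$ packs the $K$ lightest items, for some $K$, and no $K+1$ items fit. Hence $\bar z=b+K/10$ is an upper bound on $z^*$.

**Theorem 3.** *For strongly correlated items and a uniformly random capacity, put $L=\pi\sqrt{2\rho n/3}$. With high probability:*

*(a) $0<\bar z-z^*\le e^{-\sqrt n/\ln n}$;*

*(b) $N_{\rm mv}(\bar z)=3$, whereas $N_{\rm sv}(\bar z)=e^{(1+o(1))L}$;*

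*(c) both $N_{\rm mv}(z^*)$ and $N_{\rm sv}(z^*)$ are $e^{(1+o(1))L}$.*

*Proof.* Fix $w_n$ and, again by dominated convergence, also $\rho$. Use Section 5.1 with $c_i=w_n-w_i$ and $\nu=1$, and put $s_n=0$. The choice of $L$ gives $\tau L/2=\rho$. With $v_i=|y_i-x_i^0|$ as before,

$$w\cdot y-b=w_n\Big(\sum_iy_i-K\Big)+\tau\,(s\cdot v-L/2).\tag{5.3}$$

Fix $\varepsilon\in(0,1/20)$ and put $\delta=\exp(-L/\sqrt{\ln L})$. Apply Lemma 4(b) with $\theta=1-\varepsilon$, error $\varepsilon/4$, and $C\ge1$. It gives a family $\mathcal A$ of at least $e^{(1-2\varepsilon)L}$ balanced sets with

$$\varepsilon L/2\le L/2-s(F)\le2\varepsilon L.$$

Flipping the coordinates of $x^0$ in such a set gives a binary point $x^F$ with $K$ items and weight less than $b$.

**Step 1: Filling the knapsack.** Among the items with $C<s_i\le C+1$, pair positive with negative items in order of their indices. This gives $(3/\pi^2+o(1))L$ pairs.

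Given the pairs, the numbers $(s_i+s_j)/(2C+2)$ are independent, lie in $(0,1]$, and have densities at most $2C+2$. The total of $s_i+s_j$ over all pairs is between $L/2$ and $(C+1)L$. Thus Lemma 3, with $\alpha=\varepsilon/(2C+2)$, applies to all the targets $(L/2-s(F))/(2C+2)$.

By flipping suitable pairs, we turn each $x^F$ into a binary point $x$ with

$$\sum_ix_i=K,\qquad0\le b-w\cdot x\le(2C+2)\tau\delta\le\delta.\tag{5.4}$$

Let $X$ be the set of these $|\mathcal A|$ points. Almost surely no set of $K$ items has weight exactly $b$, so $z^*<\bar z$. Together with (5.4), this proves (a).

**Step 2: The multi-variable lower bound.** Let $J=\{i<n:s_i\le C+1\}$, and let $P$ consist of the points of the cube that agree with $x^0$ outside $J$ and have coordinate sum $K$. Given $J$, the numbers

$$\tilde w_i=\frac12+\frac{w_i-w_n}{(2C+2)\tau},\qquad i\in J,$$

are independent and uniform in $(0,1)$. On $P$, the weight $w\cdot y$ equals $(2C+2)\tau\sum_J\tilde w_iy_i$ plus a constant.

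Let $Q$ be a leaf of a tree that certifies $z^*$. No point of $Q\cap P$ has weight $b$, since its profit would be $\bar z$. If $Q$ meets $X$, convexity therefore implies that all of $Q\cap P$ has weight less than $b$. By (5.4), every point of $X\cap Q$ is then within $\delta$ of maximizing $\sum_J\tilde w_iy_i$ over $Q\cap P$.

In the coordinates $J$, the polytope $Q\cap P$ is admissible. We have $|J|=\Theta(L)$, $|J|\le(C+1)L$, and $\ln(1/\delta)/(\eta(|J|)|J|)\to\infty$. Proposition 1, with $\varepsilon/(C+1)$ in place of $\varepsilon$, gives $|X\cap Q|\le e^{\varepsilon L}$. Hence $N_{\rm mv}(z^*)\ge e^{(1-3\varepsilon)L}$.

**Step 3: Certifying $\bar z$.** The root LP value exceeds $\bar z$. Branch on the set of all variables. The branch $\sum_iy_i\ge K+1$ is infeasible, and the branch $\sum_iy_i\le K$ has value at most $\bar z$. So $N_{\rm mv}(\bar z)=3$.

In contrast, a leaf of the standard tree for $\bar z$ contains at most one point $x^F$. If it contained two, some variable that is zero in the first would be unfixed. We could raise this variable until the knapsack is full, which happens before it reaches one. The resulting profit would exceed $\bar z$. Hence $N_{\rm sv}(\bar z)\ge e^{(1-2\varepsilon)L}$.

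**Step 4: The upper bounds.** For $z\in\{z^*,\bar z\}$, the LP solution at an internal node of the standard tree has weight $b$ and profit greater than $\bar z-\delta$. Thus $\sum_iy_i>K-10\delta$, and (5.3) gives $s\cdot v\le L/2+1$.

By Lemma 4(a), there are at most $e^{(1+o(1))L}$ possibilities for $\{i:v_i=1\}$. There are $n=e^{o(L)}$ possibilities for the fractional index. Since $\varepsilon$ was arbitrary, (b) and (c) follow. □

## 6. Final Remarks

An exponential gain from multi-variable branching requires special structure in the weights. Random weights with $o(n/\ln n)$ digits have enough of it. Random weights with slightly more digits do not, and no choice of profits or capacity can supply it.

The results are asymptotic, and those of Section 5 assume continuous data. They are consistent with the savings that Yang et al. measured for coefficient ranges $10^3$ and $10^4$. They show that, in the continuous models, no rule for choosing branching sets can improve the exponent.

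Two questions remain open. For weights uniform in $(0,1)$, Theorems 1 and 3 place the largest ratio $N_{\rm sv}(z)/N_{\rm mv}(z)$, over all profits, capacities, and bounds, between $e^{\Omega(\sqrt n)}$ and $e^{o(n)}$. We do not know its order. We also do not know whether the factor $\ln\ln n$ between Corollary 1 and Proposition 2 can be removed.
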